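# Robust Everlasting Prediction with Cube-Root Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private everlasting predictor (Naor, Nissim, Stemmer and Yan, NeurIPS '23) labels an endless stream of queries from one finite training set, and is differentially private for both the training set and the queries. Stemmer (ICML '24) required it to stay accurate when only a $\gamma$ fraction of the queries come from the data distribution and an adaptive adversary chooses the rest. He observed that $\tilde O(d^2/(\alpha^2\gamma\varepsilon^2))$ examples suffice for every class of VC dimension $d$, and left open whether a generic construction can have sample complexity growing more slowly than $1/\gamma$.

We answer this question affirmatively. Every class of VC dimension $d$ has such a predictor with
$$\tilde O\left(\frac{d^2}{\alpha^{4/3}\gamma^{1/3}\varepsilon^2}\right)$$
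examples. The main step is a predictor that withstands $T$ adaptive queries, and protects each of them, with a training set that grows like $T^{1/4}$ instead of $\sqrt T$.

## 1 Introduction

*Private everlasting prediction* asks for a classifier that can be queried forever without exposing anyone's data. In this model, due to Naor, Nissim, Stemmer and Yan [NSSY23], the learner keeps its hypothesis hidden and releases only predicted labels. Every class of finite VC dimension can be handled this way, including thresholds on the real line, which have no private PAC learner [ALMM19].

The predictor survives by learning from the queries it receives, and [NSSY23] show that this is unavoidable in general. The queries are therefore sensitive data. They are also a means of attack, since misleading queries can exhaust or poison the predictor. We study how many training examples are needed to withstand such an attack, using the definitions of Stemmer [Ste24].

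**Definition 1.1 (Prediction Oracle).** A prediction oracle receives a finite multiset $S$ of examples from $X\times\{0,1\}$. In each round $t=1,2,\dots$ it secretly selects $h_t:X\to\{0,1\}$, then receives a query $x_t$ and answers $h_t(x_t)$. It may instead receive the empty query $\bot$, which it does not answer.

**Privacy.** An adversary who controls all other inputs should learn little about one training example or one query. Two datasets are *neighbors* if one is obtained from the other by adding one example.

**Definition 1.2 (Privacy).** Consider the following game with a hidden bit $b$. The adversary picks datasets $S^0,S^1$ that are equal or neighbors, and the oracle receives $S^b$. The adversary then chooses queries adaptively and sees the answers. If $S^0=S^1$, it may adaptively declare one *challenge round*. In that round the oracle receives the query if $b=1$ and receives $\bot$ if $b=0$, and the adversary sees no answer. The oracle is $(\varepsilon,\delta)$-*private* if, for every adversary and every finite number of rounds, the adversary's views under $b=0$ and $b=1$ are $(\varepsilon,\delta)$-indistinguishable.

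**Robustness.** Accuracy is measured on the data distribution, even when few queries come from it. Write $\mathrm{dist}_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$.

**Definition 1.3 (Robust Accuracy).** An oracle is $(\alpha,\beta,\gamma)$-*accurate* for a class $C$ with $n$ examples if the following holds for all $c\in C$ and all distributions $D$ on $X$. Let $S$ consist of $n$ independent draws from $D$, labeled by $c$. Each query is, independently with probability $\gamma$, an *honest* fresh draw from $D$. Otherwise it is chosen by an adversary who knows $D$, $c$, $S$, and all earlier queries and answers. Then, for every such adversary,
$$\Pr[\exists t:\ \mathrm{dist}_D(h_t,c)>\alpha]\le\beta .$$

An oracle with both properties is a *private everlasting robust predictor* (PERP). For rectangles and decision stumps, [Ste24] constructs PERPs whose sample complexity is polylogarithmic in $1/\gamma$. For a general class, his bound is $\tilde O(d^2/(\alpha^2\gamma\varepsilon^2))$. He leaves two questions open [Ste24, Section 1.1]. Can a generic construction grow more slowly than $1/\gamma$? Can it be linear in $1/\alpha$?

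### 1.1 Our Contributions

We settle the question about $\gamma$. We also lower the exponent of $1/\alpha$ from $2$ to $4/3$, which falls short of linear. Throughout, $\tilde O$ hides factors polylogarithmic in the parameters, including $1/\beta$ and $1/\delta$.

| Setting | Previous generic bound | This work |
|---|---|---|
| Endless stream, $\gamma$ fraction honest | $\dfrac{d^2}{\alpha^2\gamma\varepsilon^2}$ [Ste24] | $\dfrac{d^2}{\alpha^{4/3}\gamma^{1/3}\varepsilon^2}$ |
| $T$ adversarial queries | $\dfrac{d\sqrt T}{\alpha\varepsilon}$ [DF18, BTT18] | $\dfrac{d^{3/2}T^{1/4}}{\alpha\varepsilon^{3/2}}$ |

*Table 1: Sample complexity for an arbitrary class of VC dimension $d$, with logarithmic factors omitted. In every entry the queries are adaptive and are kept private.*

**Theorem 1.4 (Informal Theorem 4.1).** *Every class of VC dimension $d$ has a PERP with sample complexity $\tilde O(d^2\alpha^{-4/3}\gamma^{-1/3}\varepsilon^{-2})$.*

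The non-robust predictor of [NSSY23] uses $\tilde O(d^2/(\alpha\varepsilon^2))$ examples. Relative to that bound, the overhead for robustness falls from $1/(\alpha\gamma)$ to its cube root. The theorem rests on a result for streams of bounded length, in which no query needs to be honest.

**Theorem 1.5 (Informal Theorem 3.1).** *Every class of VC dimension $d$ has a private prediction oracle that remains accurate through $T$ adaptive adversarial queries, with sample complexity $\tilde O(d^{3/2}T^{1/4}\alpha^{-1}\varepsilon^{-3/2})$.*

### 1.2 Technical Overview

Here we treat $d$, $\alpha$ and $\varepsilon$ as constants and ignore logarithms.

**Phases.** Following [NSSY23], we divide time into phases. When a phase ends, its queries are relabeled and become the next training set. A phase of length $T$ collects about $\gamma T$ honest points. If it needs $T^a$ honest training points, the process sustains itself once $\gamma T\ge T^a$, at sample size $\gamma^{-a/(1-a)}$. A noisy vote among independently trained hypotheses has $a=1/2$, which gives $1/\gamma$. We achieve $a=1/4$.

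**A First Attempt: Random Commitments.** Maintain a subclass $V\subseteq C$. Call a query *ambiguous* if both labels are given to it by members of $V$ with nearly the least training loss in $V$. An unambiguous query costs almost no privacy. On an ambiguous query, choose a label at random and restrict $V$ accordingly. A fixed sequence of $T$ queries has only $T^{O(d)}$ labelings, so there is room for only $O(d\log T)$ random choices. Yan [Yan26] uses shrinkage of this kind for oblivious queries.

This attempt fails in two ways. An adaptive adversary sees each choice and can aim the next query at the remaining ambiguity, as in binary search. Moreover, $V$ records past queries, so later answers can reveal them.

**Hiding the Commitments.** We keep $k\approx\sqrt T$ subclasses, called *teachers*, and answer by rounding their average vote at a Gaussian threshold. Each query is then handed to just one random teacher, who commits to a secret label for it.

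The noise hides any single teacher for $T$ rounds, and this repairs both failures. A query is protected because only one teacher records it. The stream is also nearly independent of any one teacher's coins, so the counting argument for fixed sequences applies to each teacher. Using privacy to hide the coins of $\sqrt T$ copies of an algorithm is an idea of Hassidim, Kaplan, Mansour, Matias and Stemmer [HKM+20].

**Sharing the Training Set.** All teachers use the same training set. Together they make only about $k$ ambiguous commitments. Since each query goes to a random teacher, the fraction of teachers who find the current query ambiguous also sums to about $k$ over the stream. We show that this sum controls the privacy loss of the training set. In effect we compose over $k$ rounds instead of $T$, so $\sqrt k\approx T^{1/4}$ examples suffice.

**Accuracy at All Times.** At some moments almost every point may be ambiguous, so teachers cannot vote at random on ambiguous points. They fall back on an average of empirical risk minimizers. The error of a vote is then bounded pointwise by the errors of members of $C$ with small training loss. Uniform convergence controls these errors even though the adversary knows the training set. Our loss bounds count mistakes and do not depend on $|S|$. They therefore remain useful in later phases, where most training points come from the adversary.

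### 1.3 Conclusion and Open Questions

For every VC class, tolerating a $1-\gamma$ fraction of adversarial queries costs at most a factor $\tilde O(\gamma^{-1/3})$ in our sample bound. We prove no lower bound. It remains open whether a generic construction can be polylogarithmic in $1/\gamma$, or linear in $1/\alpha$. Like the construction of [NSSY23], ours enumerates labelings between phases and is not computationally efficient in general.

### 1.4 Further Related Work

**Private Prediction.** Dwork and Feldman [DF18] introduced private prediction, and Dagan and Feldman [DF20] improved the bounds for a single query. Bassily, Thakkar and Thakurta [BTT18] and Nandi and Bassily [NB20] answer many queries by subsample-and-aggregate [NRS07]. Their savings over composition rely on the queries coming from the data distribution. Papernot et al. [PSM+18] also account for privacy according to how much the voters disagree.

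**Shrinkage.** The closest technique to ours is that of Yan [Yan26]. He obtains polylogarithmic dependence on $T$ for every VC class when the queries are oblivious, and for halfspaces when they are adaptive. Those guarantees protect only the training set. A generic PERP must handle adaptive queries for every class and must also protect the queries.

**Private Relabeling.** The step between phases is the LabelBoost procedure of Beimel, Nissim and Stemmer [BNS21], combined with subsampling as in [NSSY23]. We include its short analysis for completeness.

## 2 Preliminaries

Fix a class $C\subseteq\{0,1\}^X$ of VC dimension $d\ge1$, with the usual measurability conditions. Let $\alpha,\beta,\varepsilon,\delta\in(0,1/2]$ and $\gamma\in(0,1]$. Write $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$ for $z\in[-\infty,\infty]$.

**Statistical Learning.** Let $L_S(h)$ be the *number* of examples in $S$ that $h$ mislabels. For $V\subseteq C$, let $L_S(V)=\min_{h\in V}L_S(h)$, with $L_S(\emptyset)=\infty$. Let $V[x\to y]=\{h\in V:h(x)=y\}$. If $V\neq\emptyset$, adding one example to $S$ increases $L_S(V)$ by $0$ or $1$.

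**Lemma 2.1 (Sauer [Sau72]).** *The class $C$ induces at most $(T+1)^d$ labelings of any $T$ points.*

**Lemma 2.2 (Relative Uniform Convergence [AS93]).** *Let $\eta\in(0,1]$ and $m\ge8/\eta$, and draw $m$ independent points from $D$. Except with probability $4(2m+1)^{2d}e^{-\eta m/16}$, all $h,h'\in C$ that disagree on at most $\eta m/2$ of these points satisfy $\mathrm{dist}_D(h,h')\le\eta$.*

This is Vapnik's relative deviation bound, with deviation $\sqrt\eta/2$, applied to the sets $\{h\ne h'\}$.

**Differential Privacy.** We write $P\approx_{\varepsilon,\delta}Q$, and call $P$ and $Q$ $(\varepsilon,\delta)$-indistinguishable, if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. The first inequality holds whenever the *privacy loss* $\Lambda=\ln(dP/dQ)$ satisfies $P[\Lambda>\varepsilon]\le\delta$. In privacy proofs we fix the adversary's coins, so that its queries are determined by the earlier answers.

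**Lemma 2.3 (Gaussian Moments, see [BS16]).** *Let $\lambda\ge0$. If $P,Q$ are Gaussians of variance $\sigma^2$ whose means differ by $\mu$, then*
$$\mathbb E_P\,e^{\lambda\Lambda}=\exp\left(\frac{\lambda(\lambda+1)\mu^2}{2\sigma^2}\right).$$
*Now let $P,Q$ be laws of $(Y_1,\dots,Y_T)$. Suppose that given any prefix, the two laws of the next coordinate are Gaussians of variance $\sigma^2$ with means at most $\Delta$ apart. Then $\mathbb E_P\,e^{\lambda\Lambda}\le\exp(\lambda(\lambda+1)T\Delta^2/(2\sigma^2))$.*

We subsample at the rate $q=\varepsilon/30$ throughout.

**Lemma 2.4 (Subsampling).** *If $P'(E)\le15P(E)+\delta'$ for all $E$, then $(1-q)P+qP'\approx_{\varepsilon/2,\delta'}P$.*

*Proof.* The mixture gives $E$ a probability between $(1-q)P(E)$ and $(1+14q)P(E)+\delta'$. Both $1/(1-q)$ and $1+14q$ are at most $e^{\varepsilon/2}$. ∎

## 3 Prediction over a Bounded Horizon

**Theorem 3.1 (Formal Theorem 1.5).** *For every $T\ge1$ there is an $(\varepsilon,\delta)$-private prediction oracle for $T$ rounds with the following property. Suppose it is given*
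$$n=O\left(\frac{d^{3/2}\,T^{1/4}}{\alpha\,\varepsilon^{3/2}}\,\ln^3\frac{dT}{\alpha\beta\varepsilon\delta}\right)$$
*independent examples from $D$ labeled by $c\in C$. Then with probability at least $1-\beta$, $\mathrm{dist}_D(h_t,c)\le\alpha$ for all $t\le T$. This holds even if every query is chosen by an adaptive adversary who knows $D$, $c$ and the training set.*

The core of the oracle is Algorithm 1. It takes a confidence parameter $u\ge\max\{1,\ln(T+1)\}$ and sets
$$B=4du,\qquad \sigma=\frac1{6\sqrt u},\qquad k=\left\lceil\frac{24u\sqrt T}{\varepsilon}\right\rceil,\qquad w=\left\lceil 90u\sqrt{kB}\right\rceil .$$
These choices give
$$\frac{T}{(k\sigma)^2}\le\frac{\varepsilon^2}{16u}\le1,\qquad (w\sigma)^2\ge225\,ukB. \tag{1}$$

> **Algorithm 1:** $\mathrm{Vote}(S,T,u)$
>
> 1. Put each example of $S$ independently into one of $w$ uniformly random buckets. Let $f_\ell\in C$ minimize the loss on bucket $\ell$, with ties broken by a fixed rule. Set $f=\frac1w\sum_{\ell}f_\ell$.
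> 2. Initialize the teachers $V_1=\dots=V_k=C$.
> 3. For $t=1,\dots,T$:
>
>    (a) *Select.* Using the current teachers, define
>    $$\theta_{j,t}(x)=\frac{L_S(V_j[x\to0])-L_S(V_j[x\to1])}{w},\qquad F_t(x)=\frac1k\sum_{j=1}^k\mathrm{clip}\big(f(x)+\theta_{j,t}(x)\big).$$
>    Draw $Z_t\sim N(0,\sigma^2)$ and select $h_t(x)=\mathbf 1[F_t(x)+Z_t>1/2]$.
>
>    (b) *Answer.* Receive $x_t$. If $x_t=\bot$, end the round. Otherwise answer $h_t(x_t)$.
>
>    (c) *Update.* Draw $J_t\in\{1,\dots,k\}$ uniformly. Draw $y_t\in\{0,1\}$ with probability proportional to $\exp(-L_S(V_{J_t}[x_t\to y_t])/w)$. Replace $V_{J_t}$ by $V_{J_t}[x_t\to y_t]$.

The update is an exponential mechanism [MT07]. An empty subclass has weight zero, so teachers stay nonempty and $\theta_{j,t}(x)\in[-\infty,\infty]$ is well defined. We call $Y_t=F_t(x_t)+Z_t$ the *score* of round $t$, with the convention $F_t(\bot)=0$. The score determines the answer.

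A *query strategy* chooses $x_t$ from the earlier answers and its own coins. It may depend on $S$ and on the buckets. The buckets are *$\eta$-good* for $D$ if any $h,h'\in C$ that disagree on at most $B$ points of some bucket satisfy $\mathrm{dist}_D(h,h')\le\eta$.

We need three properties of the algorithm and one sampling lemma.

**Proposition 3.2 (Training Set Privacy).** *For neighbors $S,S'$ and any adversary that makes no challenge, the views of $\mathrm{Vote}(S,T,u)$ and $\mathrm{Vote}(S',T,u)$ are $(1,(k+2)e^{-u})$-indistinguishable.*

**Proposition 3.3 (Skipping an Update).** *Fix an adversary and an execution up to the update of some round. The laws of the subsequent answers with and without that update are $(\varepsilon/2,e^{-u})$-indistinguishable.*

**Proposition 3.4 (Accuracy).** *Let $S$ be labeled by $c\in C$, and fix buckets that are $\eta$-good for $D$. For any query strategy, except with probability $(k+2T)e^{-u}$, we have $\mathrm{dist}_D(h_t,c)\le8\eta$ for all $t\le T$.*

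**Lemma 3.5 (Good Buckets).** *Let $\eta\in(0,1]$ and $m=\lceil64du/\eta\rceil$, and assume $2m+1\le e^u$. In each of $N$ independent trials, with probability $p$, a point is drawn from $D$ and put into a uniformly random bucket. If $Np\ge2wm$, then except with probability $5we^{-u}$ the buckets are $\eta$-good, whatever further points are added to them.*

Since $k\le25u\sqrt T/\varepsilon$, $w\le91u\sqrt{kB}$ and $m\le65du/\eta$, the number of points this lemma requires is
$$2wm\le1.2\cdot10^5\cdot\frac{u^3d^{3/2}T^{1/4}}{\eta\sqrt\varepsilon}. \tag{2}$$

We derive the theorem first and prove these statements in Sections 3.1–3.3.

*Proof of Theorem 3.1.* Keep each training example independently with probability $q$, and run $\mathrm{Vote}$ on the kept examples. Let $\eta=\alpha/8$ and $u=K\ln(dT/(\alpha\beta\varepsilon\delta))$. The numbers $k,w,m$ are bounded by polynomials in $d,T,1/\alpha,1/\varepsilon,u$. Hence for a large absolute constant $K$ we have $e^u\ge(k+2T+5w+2m)/(\beta\delta)$. Take $n=\lceil2wm/q\rceil$, which has the stated order by (2). Accuracy follows from Lemma 3.5 and Proposition 3.4.

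Suppose the two training sets differ by an example $z$, and condition on which common examples are kept. Let $P$ be the law of the view without $z$, and $P'$ its law when $z$ is kept. The larger training set produces $(1-q)P+qP'$. Proposition 3.2 and Lemma 2.4 give privacy.

Suppose instead that the adversary challenges a query. Condition on the execution up to the challenge. The answer in that round is hidden, so the two games differ only in one update, and Proposition 3.3 applies. ∎

### 3.1 Bounding the Surprisal

In this subsection we fix $S$, the buckets and a query strategy. We do not assume that $S$ is labeled by a member of $C$.

Let $\pi_t$ be the probability that the update in round $t$ assigned to the label it drew. The *surprisal* of teacher $j$ is $s_j=\sum\ln(1/\pi_t)$, summed over the rounds in which $j$ is updated.

**Lemma 3.6.** *For every $j$, $\Pr[s_j>B]\le e^{-u}$.*

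*Proof.* Give each teacher its own sequence of independent uniform variables for drawing labels. Let $\Xi$ be the sequence of teacher $j$. Let $R$ consist of the other teachers' sequences, the indices $J_1,\dots,J_T$, and the strategy's coins. All queries, labels and teachers are determined by $(R,\Xi,Y_1,\dots,Y_T)$.

Let $P$ be the law of this tuple. Let $Q$ be its law in a modified execution, where the $j$th summand of $F_t$ is replaced by zero and teacher $j$ is still updated as usual. The surprisal $s_j$ is the same function of the tuple in both executions.

Under $Q$, the queries are functions of $R$ and $Z_1,\dots,Z_T$, which are independent of $\Xi$. Condition on these variables. Teacher $j$ then receives a fixed sequence of at most $T$ points. It produces a labeling induced by $C$, and a labeling with surprisal $s$ has probability exactly $e^{-s}$. By Lemma 2.1,
$$Q[s_j>B]\le(T+1)^de^{-B}\le e^{-3u}.$$

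The pair $(R,\Xi)$ has the same law under $P$ and $Q$. Given this pair and the earlier scores, $Y_t$ is Gaussian under both, with means at most $1/k$ apart. Lemma 2.3 with $\lambda=1$, together with (1), gives
$$\mathbb E_Q[(dP/dQ)^2]=\mathbb E_P[dP/dQ]\le e^{T/(k\sigma)^2}\le e.$$
By Cauchy–Schwarz, $P[s_j>B]\le\sqrt{e\cdot e^{-3u}}\le e^{-u}$. ∎

The surprisal controls both the teachers' losses and the total ambiguity of the stream. Define
$$a(\theta)=\frac1{1+e^{|\theta|}},\qquad a_t=\frac1k\sum_{j=1}^ka\big(\theta_{j,t}(x_t)\big),$$
with $a_t=0$ if $x_t=\bot$. Thus $a(\theta_{j,t}(x_t))$ is the probability that teacher $j$ assigns to its less likely label.

**Lemma 3.7.**

1. *At all times, $L_S(V_j)\le L_S(C)+ws_j$.*
2. *Except with probability $(k+1)e^{-u}$, $\sum_ta_t\le3kB$.*

*Proof.* Suppose round $t$ updates a teacher from $V$ to $V'$. One of the two labels has weight $e^{-L_S(V)/w}$, so $\pi_t\le e^{-(L_S(V')-L_S(V))/w}$. Summing $\ln(1/\pi_t)$ over the updates of teacher $j$ proves the first part.

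For the second part, let $A_t=a(\theta_{J_t,t}(x_t))$, with $A_t=0$ if $x_t=\bot$. In every update, $A_t\le1-\pi_t\le\ln(1/\pi_t)$. By Lemma 3.6, except with probability $ke^{-u}$,
$$\sum_tA_t\le\sum_js_j\le kB.$$
Given the past and $x_t$, the variable $A_t\in[0,1]$ has mean $a_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the conditional mean of $e^{a_t/2-A_t}$ is at most $1$. Hence $\mathbb E\exp\big(\sum_t(a_t/2-A_t)\big)\le1$. By Markov's inequality, $\sum_ta_t\le2\sum_tA_t+2u$ except with probability $e^{-u}$. Finally, $2u\le kB$. ∎

### 3.2 Privacy

*Proof of Proposition 3.2.* Couple the runs so that common examples go to the same buckets, and fix all bucket assignments. Primes denote quantities computed from $S'$.

We prove the claim for the extended transcript $(Y_t,J_t,y_t)_{t\le T}$, which determines the view. Let $P$ and $Q$ be its laws under $S$ and $S'$. A prefix of this transcript determines the next query and all the teachers, in the same way in both runs. Fix a prefix of length $t-1$, and abbreviate $\theta_j=\theta_{j,t}(x_t)$.

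Only one bucket differs between the runs, so $|f(x_t)-f'(x_t)|\le1/w$. For each $j$, either $\theta_j=\theta_j'=\pm\infty$, or both are finite and $|\theta_j-\theta'_j|\le1/w$. Given the prefix, $Y_t$ is independent of $(J_t,y_t)$. We bound their contributions to the privacy loss separately, at the moment $\lambda=2u$.

**Step 1: The score.** Suppose $|\theta_j|>1$. A finite $\theta_j$ is a multiple of $1/w$, so $|\theta'_j|\ge1$ and the signs agree. Since $f$ and $f'$ take values in $[0,1]$, teacher $j$ casts the same clipped vote in both runs.

If $|\theta_j|\le1$, the two votes differ by at most $2/w$, and $a(\theta_j)\ge1/4$. The fraction $\rho$ of such teachers therefore satisfies $\rho^2\le\rho\le4a_t$. It follows that
$$\big(F_t(x_t)-F'_t(x_t)\big)^2\le\frac{4\rho^2}{w^2}\le\frac{16a_t}{w^2}.$$
By Lemma 2.3 and $\lambda\ge1$, the score contributes a factor of at most $\exp(16\lambda^2a_t/(w\sigma)^2)$ to the moment.

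**Step 2: The label.** The index $J_t$ has the same law in both runs. Condition on $J_t=j$. If $\theta_j$ is infinite, the label is the same constant in both runs. Otherwise write $\theta=\theta_j$, $\theta'_j=\theta-r$ and $\psi(z)=\ln(1+e^z)$. The label $y$ has probability $e^{\theta y-\psi(\theta)}$ under $P$. Therefore
$$\ln\mathbb E_{y\sim P}\left(\frac{P(y)}{Q(y)}\right)^{\lambda}=\psi(\theta+\lambda r)-\psi(\theta)+\lambda\big(\psi(\theta-r)-\psi(\theta)\big).$$
The terms of first order in $r$ cancel. We have $|r|\le\lambda|r|\le1$, and for $|z-\theta|\le1$ we have $\psi''(z)\le a(z)\le e\cdot a(\theta)$. By Taylor's theorem, the right side is at most
$$\frac{(\lambda^2+\lambda)r^2}{2}\cdot e\cdot a(\theta)\le\frac{3\lambda^2a(\theta)}{w^2}\le1.$$
Now average over $j$, using $e^z\le1+2z$ on $[0,1]$. The pair $(J_t,y_t)$ contributes a factor of at most
$$1+\frac{6\lambda^2a_t}{w^2}\le\exp\left(\frac{\lambda^2a_t}{(w\sigma)^2}\right).$$

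**Step 3: Composition.** The value $a_t$ is determined by the prefix. Multiplying the conditional bounds over all rounds gives
$$\mathbb E_P\exp\left(\lambda\Lambda-\frac{17\lambda^2}{(w\sigma)^2}\sum_ta_t\right)\le1.$$
If $\sum_ta_t\le3kB$, then by (1) the subtracted term is at most $204u/225\le u$. If in addition $\Lambda>1$, the exponent exceeds $2u-u=u$. Markov's inequality and Lemma 3.7 now yield
$$P[\Lambda>1]\le e^{-u}+(k+1)e^{-u}.$$
The same argument applies with $S$ and $S'$ exchanged. ∎

*Proof of Proposition 3.3.* Fix all remaining coins except the Gaussians, indexing the coins by round. Let $j$ be the teacher whose update may be skipped.

Suppose the scores so far agree in the two executions. Then the queries agree, and so does every teacher other than $j$. The means of the next score thus differ by at most $1/k$. By Lemma 2.3 and (1), for $\lambda\ge1$ the privacy loss of the scores satisfies
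$$\mathbb E\,e^{\lambda\Lambda}\le\exp\left(\frac{\lambda^2\varepsilon^2}{16u}\right)$$
in either direction. Taking $\lambda=4u/\varepsilon$ gives $\Pr[\Lambda>\varepsilon/2]\le e^{u-2u}=e^{-u}$. ∎

### 3.3 Accuracy

*Proof of Proposition 3.4.* We have $\Pr[|Z_t|\ge1/4]\le2e^{-1/(32\sigma^2)}\le2e^{-u}$. By Lemma 3.6, except with probability $(k+2T)e^{-u}$, every $s_j$ is at most $B$ and every $|Z_t|$ is below $1/4$. Assume this, and fix a round $t$.

Each $f_\ell$ agrees with $c$ on bucket $\ell$. The buckets are $\eta$-good, so $\mathbb E_{x\sim D}|f(x)-c(x)|\le\eta$.

Let $g_j$ minimize $L_S$ over the current $V_j$. Since $L_S(C)=0$, Lemma 3.7 gives $L_S(g_j)\le wB$. So $g_j$ disagrees with $c$ on at most $B$ points of some bucket, and $\mathrm{dist}_D(g_j,c)\le\eta$.

If $g_j(x)=1$, then $L_S(V_j[x\to1])=L_S(V_j)$, and so $\theta_{j,t}(x)\ge0$. Likewise, $g_j(x)=0$ implies $\theta_{j,t}(x)\le0$. Thus whenever $g_j(x)=c(x)$, adding $\theta_{j,t}(x)$ and clipping can only move $f(x)$ toward $c(x)$. For every $x$,
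$$\left|\mathrm{clip}\big(f(x)+\theta_{j,t}(x)\big)-c(x)\right|\le|f(x)-c(x)|+\mathbf 1[g_j(x)\ne c(x)].$$
Averaging over $j$ and $x$ gives $\mathbb E_{x\sim D}|F_t(x)-c(x)|\le2\eta$. Since $|Z_t|<1/4$, a mistake of $h_t$ at $x$ requires $|F_t(x)-c(x)|>1/4$. By Markov's inequality, such points have mass at most $8\eta$. ∎

*Proof of Lemma 3.5.* The number of drawn points in a given bucket is binomial with mean at least $2m$. By a Chernoff bound, it is below $m$ with probability at most $e^{-m/4}\le e^{-u}$.

Otherwise the first $m$ drawn points in that bucket are independent draws from $D$. We have $B\le\eta m/2$, and the conclusion of Lemma 2.2 fails for these points with probability at most $4e^{2du}e^{-4du}\le4e^{-u}$. Adding points cannot reduce the number of disagreements between two hypotheses. A union bound over the buckets completes the proof. ∎

## 4 Everlasting Robust Prediction

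**Theorem 4.1 (Formal Theorem 1.4).** *There is an $(\varepsilon,\delta)$-private prediction oracle that is $(\alpha,\beta,\gamma)$-accurate for $C$ with*
$$n=O\left(\frac{d^2}{\alpha^{4/3}\gamma^{1/3}\varepsilon^2}\,\ln^4\frac{d}{\alpha\beta\gamma\varepsilon\delta}\right)$$
*examples.*

We use the following form of private relabeling [BNS21]. Let $U$ be a finite multiset of points. For each labeling $\tau$ of $U$ induced by $C$, let $C_\tau$ be the set of hypotheses that induce it. The procedure $\mathrm{Relabel}(S,U)$ draws $\tau$ with probability $p_{S,U}(\tau)$ proportional to $e^{-L_S(C_\tau)}$, and returns $U$ labeled by $\tau$.

**Proposition 4.2 (Relabeling).**

1. *If $S,S'$ are neighbors, then $p_{S,U}(\tau)\le e\cdot p_{S',U}(\tau)$.*
2. *For any point $x$, a labeling drawn from $p_{S,U+x}$ restricts to $\tau$ on $U$ with probability at most $2p_{S,U}(\tau)$.*
3. *Suppose $S$ is labeled by a member of $C$ and $|U|\le T$. Except with probability $(T+1)^de^{-B}$, the labeling is induced by some $c'\in C$ with $L_S(c')\le B$.*

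Let $T_0$ be the least positive integer satisfying
$$T_0\ge\frac{10^{12}\,d^2}{(\alpha\gamma)^{4/3}\varepsilon^2}\,\ln^4\frac{T_0^3}{\beta\delta},$$
and let $n=\lceil\gamma T_0/16\rceil$. For $i\ge0$, set
$$T_i=16^iT_0,\qquad u_i=\ln\frac{T_i^3}{\beta\delta},\qquad\eta_i=\frac{\alpha}{2^{i+4}}.$$
Let $B_i,k_i,w_i,m_i$ be the parameters of Section 3 for $(T_i,u_i,\eta_i)$.

**Lemma 4.3 (Parameters).** *The number $n$ satisfies the bound in Theorem 4.1. For every $i\ge0$, we have $2w_im_i\le\gamma qT_i/16$ and $\max\{k_i,w_i,2m_i+1\}\le T_i$.*

Both statements are proved in Appendix A. The oracle is Algorithm 2.

> **Algorithm 2:** $\mathrm{RobustPredictor}(S)$
>
> 1. Form $S_0$ by keeping each example of $S$ independently with probability $q$.
> 2. For each phase $i=0,1,2,\dots$:
>
>    (a) Run $\mathrm{Vote}(S_i,T_i,u_i)$ with fresh coins for the next $T_i$ rounds.
>
>    (b) Form $U_i$ by keeping each nonempty query of this phase independently with probability $q$.
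>
>    (c) Set $S_{i+1}=\mathrm{Relabel}(S_i,U_i)$. Discard $S_i$ and the teachers.

*Proof of Theorem 4.1.* We prove accuracy, and then privacy for each kind of challenge.

**Step 1: Accuracy.** We first apply Lemma 3.5 to the buckets of each phase. For phase $0$, the trials are the $n$ training examples, with $p=q$. For phase $i\ge1$, the trials are the $T_i/16$ rounds of phase $i-1$. Such a trial succeeds if its query is honest and is kept, so $p=\gamma q$. The honesty bits, honest points, subsampling bits and bucket indices are mutually independent, whatever the adversary does. Adversarial queries only add further points.

In both cases $Np\ge\gamma qT_i/16\ge2w_im_i$. So the buckets of phase $i$ are $\eta_i$-good except with probability $5w_ie^{-u_i}$.

Let $c_0=c$. Suppose $S_i$ is labeled by $c_i\in C$ and its buckets are $\eta_i$-good. Condition on the execution up to and including the choice of these buckets. The honest and adversarial queries of phase $i$ together form a query strategy. By Proposition 3.4, except with probability $(k_i+2T_i)e^{-u_i}$, every hypothesis of this phase is within $8\eta_i$ of $c_i$.

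By Proposition 4.2(3), except with probability $e^{-u_i}$, the set $S_{i+1}$ is labeled by some $c_{i+1}\in C$ with $L_{S_i}(c_{i+1})\le B_i$. Since the buckets of $S_i$ are good, $\mathrm{dist}_D(c_{i+1},c_i)\le\eta_i$.

By Lemma 4.3, the total failure probability is at most
$$\sum_i9T_ie^{-u_i}=\sum_i\frac{9\beta\delta}{T_i^2}\le\beta.$$
If no failure occurs, every hypothesis $h_t$ of every phase $i$ satisfies
$$\mathrm{dist}_D(h_t,c)\le8\eta_i+\sum_{j<i}\eta_j\le\frac\alpha2+\frac\alpha8\le\alpha.$$

**Step 2: Privacy from a given phase onward.** Fix a finite number of rounds and an adversary that makes no challenge from phase $i$ onward. Let $M_i(S)$ be the law of its view from phase $i$ onward when $S_i=S$. Let $\delta_i=(k_i+2)e^{-u_i}\le3\delta/T_i^2$. We claim that
$$M_i(S)\approx_{2,\delta_i}M_i(S')\quad\text{for all neighbors }S,S'. \tag{3}$$

Let $P,P'$ be the two laws of the view $v$ of phase $i$ alone. Proposition 3.2 gives $P\approx_{1,\delta_i}P'$. Fix an event $E$, and let $G(v),G'(v)$ be its probabilities in the two continuations from $v$.

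The view $v$ determines the queries of the phase, so $U_i$ has the same law in both continuations. After that, the dataset matters only through $S_{i+1}$. By Proposition 4.2(1), $G\le\min\{1,eG'\}$. Indistinguishability extends from events to $[0,1]$-valued functions by integrating over level sets. Therefore
$$\mathbb E_PG\le e\cdot\mathbb E_{P'}\min\{1,eG'\}+\delta_i\le e^2\,\mathbb E_{P'}G'+\delta_i.$$
The reverse inequality is symmetric, which proves (3).

**Step 3: Privacy of the training set.** Suppose the training sets differ by an example $z$. Condition on the multiset $S_0$ of common examples that are kept. The two views have laws $M_0(S_0)$ and $(1-q)M_0(S_0)+qM_0(S_0+z)$. By (3) and Lemma 2.4, they are $(\varepsilon/2,\delta_0)$-indistinguishable, and $\delta_0\le\delta$.

**Step 4: Privacy of a query.** The two games are identical until the challenge. Condition on the entire execution up to that moment, and suppose the challenge is a point $x$ in phase $i$. Consider a hybrid game in which the update for $x$ is skipped, but $x$ may still be kept in $U_i$.

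First compare the hybrid with the game $b=1$. In both, the later phases are generated from the view of phase $i$ by the same randomized map, because $\mathrm{Relabel}$ does not use the teachers. By Proposition 3.3, the two views are $(\varepsilon/2,e^{-u_i})$-indistinguishable.

Next compare the hybrid with the game $b=0$. The rest of phase $i$ has the same law in both. Condition on it, and on the multiset $U$ of kept queries from rounds other than the challenge round. Let $P$ be the law of the remaining view when $U_i=U$, and $P'$ its law when $U_i=U+x$. The game $b=0$ gives $P$, and the hybrid gives $(1-q)P+qP'$.

For a labeling $\tau'$ of $U+x$, let $\tau$ be its restriction to $U$. The labeled sets $S_{\tau'}$ and $S_\tau$ are neighbors. By (3) and Proposition 4.2(2),
$$P'(E)\le\sum_{\tau'}p_{S_i,U+x}(\tau')\left(e^2M_{i+1}(S_\tau)(E)+\delta_{i+1}\right)\le2e^2P(E)+\delta_{i+1}.$$
Since $2e^2<15$, Lemma 2.4 shows that these two games are $(\varepsilon/2,\delta_{i+1})$-indistinguishable.

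Combining the comparisons, the games $b=0$ and $b=1$ are indistinguishable with parameter $\varepsilon$ and additive term
$$e^{\varepsilon/2}\left(e^{-u_i}+\delta_{i+1}\right)\le\frac{8\delta}{T_i^2}\le\delta.$$
This holds for every history preceding the challenge. Averaging over histories completes the proof. ∎

The additive term for a challenge in phase $i$ is at most $8\delta/T_i^2$. These terms sum to less than $\delta$ over all rounds, so the oracle is also *truly everlasting* in the sense of [Ste24].

## References

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[AS93] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Applied Mathematics, 1993.

[BNS21] A. Beimel, K. Nissim, U. Stemmer. Learning privately with labeled and unlabeled examples. Algorithmica, 2021.

[BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

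[BTT18] R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS 2018.

[DF18] C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.

[DF20] Y. Dagan, V. Feldman. PAC learning with stable and private predictions. COLT 2020.

[HKM+20] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[NB20] A. Nandi, R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT 2020.

[NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

[NSSY23] M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023. arXiv:2305.09579.

[PSM+18] N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar, Ú. Erlingsson. Scalable private learning with PATE. ICLR 2018.

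[Sau72] N. Sauer. On the density of families of sets. Journal of Combinatorial Theory, Series A, 1972.

[Ste24] U. Stemmer. Private truly-everlasting robust-prediction. ICML 2024. arXiv:2401.04311.

[Yan26] C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.

## A Omitted Proofs

*Proof of Proposition 4.2.* Call $e^{-L_S(C_\tau)}$ the weight of $\tau$.

1. Adding an example to $S$ multiplies each weight, and hence the total weight, by a factor in $[1/e,1]$. Each probability therefore changes by a factor in $[1/e,e]$.
2. A labeling $\tau$ of $U$ has one or two extensions to $U+x$, and the heaviest extension has the same weight as $\tau$. So its extensions have at most twice its weight, while the total weight does not decrease.
3. Some labeling has weight $1$. By Lemma 2.1, the labelings with $L_S(C_\tau)>B$ have total weight at most $(T+1)^de^{-B}$. ∎

*Proof of Lemma 4.3.* Let $H=d^2/((\alpha\gamma)^{4/3}\varepsilon^2)$. For a large absolute constant $K$, the integer $\lceil KH\ln^4(H/(\beta\delta))\rceil$ satisfies the inequality defining $T_0$. This bounds $T_0$ and gives the stated bound on $n$.

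Since $\beta\delta\le1/4$, we have $u_0\ge1$ and $T_0\ge10^{12}$. Hence
$$\frac{u_{i+1}}{u_i}\le1+\frac{\ln16}{\ln10^{12}}\le1.11.$$
Since $2^{4/3}\cdot1.11^4<16$, induction gives $T_i\ge10^{12}\,2^{4i/3}Hu_i^4$ for all $i$. Equivalently,
$$T_i^{3/4}\ge10^9\cdot\frac{2^iu_i^3d^{3/2}}{\alpha\gamma\varepsilon^{3/2}}.$$
Combining this with (2) yields
$$2w_im_i\le1.92\cdot10^6\cdot\frac{2^iu_i^3d^{3/2}T_i^{1/4}}{\alpha\sqrt\varepsilon}\le1.92\cdot10^{-3}\,\gamma\varepsilon T_i\le\frac{\gamma\varepsilon T_i}{480}=\frac{\gamma qT_i}{16}.$$
In particular, $w_i\le T_i$ and $2m_i+1\le T_i$. Finally, $\sqrt{T_i}\ge25u_i/\varepsilon$, so $k_i\le25u_i\sqrt{T_i}/\varepsilon\le T_i$. ∎
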